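# Unmatched Lipschitz Uncertainty as a Dead Time: Sharp Limits on the Conservatism of Safety Filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safety filters that estimate a time-varying, state-dependent uncertainty are expected to lose their conservatism as the sampling time $T$ tends to zero. We determine when this is possible for plants in a global normal form with Lipschitz internal dynamics and an unconstrained input. The constraint has relative degree $r$ in the input and $j\le r$ in the uncertainty, whose Lipschitz constants are $l_t$ in time and $l_d$ in the state. Conservatism is the least constraint value at which a safe controller can leave the undisturbed plant at rest. For small $T$ and $l_d$, its exact order is $l_t(T+\tau)^{j+1}$. Here $\tau=0$ if $r-j\le1$, and otherwise $\tau=\big(l_d(r-2)!/(j-1)!\big)^{1/(r-j-1)}$. The lower bound holds for every deterministic causal controller, and a recursively feasible quadratic program attains its order. For $r-j\ge2$ we also find the exact constant as $l_d\to0$ and $T/\tau\to0$. For small, slowly varying uncertainties, the order law also holds near an equilibrium of a smooth single-input plant with well-defined relative degrees, exponentially stable zero dynamics and bounded input.

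## I. INTRODUCTION

A control barrier function (CBF) turns a state constraint into a condition on the input that a quadratic program (QP) can enforce [2]. When the model is uncertain, the condition must be tightened. Zhao, Mao, Tao, Hovakimyan and Wang [1] tighten it by the error bound of a pointwise estimator, assuming that the uncertainty is Lipschitz in time and state. For relative degree one, their condition converges to that of the true plant as $T\to0$, so only the hardware limits its conservatism. They leave higher relative degrees open.

High-order CBFs [3] have since been combined with estimators. Wang and Xu [4] treat disturbances whose relative degree is at least that of the input, as well as a class of mismatched disturbance signals. Das and Burdick [5] allow state-dependent unmatched uncertainty, but assume that the two relative degrees differ by at most one. The sampled-data design in [6] also treats a difference of one. Backstepping gives input-to-state safety under unmatched uncertainty [7]. These are sufficient conditions for particular designs. They do not say how much conservatism is unavoidable, or whether a difference of two is a real obstacle.

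We show that it is. When $r-j\ge2$, an admissible uncertainty can cancel the benefit of any input, however large, for a time $\tau$. This dead time adds to the sampling time. For plants in normal form with an unconstrained input, we prove the following.

- Every safe controller has conservatism at least $l_t(T+\tau)^{j+1}/(j+1)!$ (Theorem 2).
- For small $T$ and $l_d$, a QP attains this order for every pair $j\le r$. It uses only the last two samples, is recursively feasible, and is safe between samples (Theorems 1 and 2).
- For $r-j\ge2$, the lower bound is asymptotically exact as $l_d\to0$ and $T/\tau\to0$, except when $(r,j)$ is $(3,1)$ or $(4,2)$. We find the exact constants in these two cases as well (Theorem 2).
- For $r-j\ge2$ and bounded closed loops, a floor of the same order holds for the time average of the constraint function, even if the uncertainty is affine in the state with known slope (Theorem 3).

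Thus, for small $l_d$, faster sampling removes the conservatism if and only if $r-j\le1$. Corollary 1 gives a local version for smooth minimum-phase plants with input limits.

Several ingredients have precedents. Small perturbations can lower the relative degree and create fast zeros [8]. Theorem 3 uses the classical integral constraint imposed by a right-half-plane zero [9]. For matched disturbance signals, accuracy of order $T^{r+1}$ is familiar in sliding-mode control [10], and [11] proves a lower bound over all causal controllers for the double integrator. Asking what any feedback can achieve against a Lipschitz class follows Xie and Guo [12]. To our knowledge, the dead-time law, its constants and a filter attaining its order are new.

*Notations:* $\|\cdot\|$ is the Euclidean norm, $e_i$ is the $i$-th coordinate vector, $s_+=\max\{s,0\}$, and $*$ is convolution. Unless stated otherwise, $C$ denotes a constant that depends only on $r$ and may change from line to line.

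## II. PRELIMINARIES

Consider the system
$$\dot x=f(x)+g(x)u+d(t,x),\qquad x(0)=x_0\in\mathbb R^n, \tag{1}$$
with the safety constraint $h(x)\ge0$. The functions $f,g,h$ are known and $d$ is unknown.

**Assumption 1.** There are known constants $l_t,l_d>0$ such that, for all $t,s,x,x'$,
$$\|d(t,x)-d(s,x')\|\le l_t|t-s|+l_d\|x-x'\|.$$

**Assumption 2.** The state is $x=(y,z)\in\mathbb R^r\times\mathbb R^{n-r}$, the constraint function is $h=y_1$, and (1) reads
$$\dot y_i=y_{i+1}+d_i\ \ (i<r),\qquad \dot y_r=v+d_r,\qquad \dot z=q(x)+d_z. \tag{2}$$
Here $v=a(x)+b(x)u$ with $b(x)\ne0$, the input is unconstrained, and $q$ is $l_q$-Lipschitz. For a given $j\in\{1,\dots,r\}$, the components $d_1,\dots,d_{j-1}$ vanish. For each $p\ge0$ there is a *rest point* $(pe_1,z_0)$, meaning that $q(pe_1,z_0)=0$.

Let $\mathcal D$ be the set of all such $d$. Both assumptions are in force throughout, except that Lemma 1 and Corollary 1 do not use Assumption 2.

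*Remark 1.* Assumption 1 is the Lipschitz condition of [1]. The choice $j=1$ puts no restriction on where the uncertainty enters. The internal dynamics may be absent or unstable.

### A. Controllers

**Definition 1.** A controller with sampling time $T>0$ holds $v$ constant on each interval $[iT,(i+1)T)$, at a value determined by $x(0),\dots,x(iT)$. A controller with $T=0$ is any map from $d$ to a locally integrable $v$ such that uncertainties which agree up to time $t$ produce the same input up to time $t$.

It is $v$ that is held, so the known functions $a,b$ are evaluated continuously. The case $T=0$ includes exact estimators and learners with unlimited memory.

### B. Conservatism

**Definition 2.** The *conservatism* $m(T)$ is the infimum of $h(x_0)$ over the rest points $x_0$ for which some controller with sampling time $T$ has both of the following properties.

- (S) $h(x(t))\ge0$ for all $t\ge0$ and all $d\in\mathcal D$ with $d(0,x_0)=0$.
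- (I) $v\equiv0$ when $d\equiv0$.

*Remark 2.* Below the level $m(T)$, every safe filter must override the harmless command to stay at rest. A filter that knew $d\equiv0$ could accept that command down to $h=0$. The condition $d(0,x_0)=0$ ensures that $m(T)$ does not merely measure an initial estimation error.

## III. THE CONSERVATISM OF ESTIMATION-BASED SAFE CONTROL

We first identify the dead time. We then construct the estimator and the QP, and show that no controller improves on their order. Define
$$k=r-j-1,\qquad \tau=\begin{cases}\Big(\dfrac{(r-2)!}{(j-1)!}\,l_d\Big)^{1/k},&k\ge1,\\[2mm] 0,&k\le0.\end{cases} \tag{3}$$

### A. The Dead Time

The first lemma allows any number of inputs and any input set.

**Lemma 1.** Let $f,g,h$ be smooth, $y_i=L_f^{i-1}h$ and $k\ge1$. Suppose that on a set $X$ we have $L_gy_i=0$ for $i<r$, and that $y_r$ is $B$-Lipschitz there. Suppose also that a unit vector $\hat e$ satisfies, on $X$,
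$$\nabla y_i\cdot\hat e=0\ \ (i<j),\qquad \nabla y_j\cdot\hat e\ge\alpha,\qquad |\nabla y_i\cdot\hat e|\le\Lambda\ \ (j<i\le r).$$
Consider the uncertainty
$$d=-\psi\,\hat e,\qquad \psi=l_tt+l_d\|x-x_0\|, \tag{4}$$
which satisfies Assumption 1. Let $t$ be such that $\alpha_t:=\alpha-\Lambda(e^t-1)>0$ and $Bt^k\le\alpha_t\tau^k$. Then, for every input that keeps the state in $X$ on $[0,t]$,
$$h(x(t))\le\sum_{i=0}^{r-1}L_f^ih(x_0)\frac{t^i}{i!}-\alpha_tl_t\frac{t^{j+1}}{(j+1)!}. \tag{5}$$

*Proof.* Write $P(t)$ for the sum in (5). For $i<r$ we have $\dot y_i=y_{i+1}-(\nabla y_i\cdot\hat e)\psi$. Repeated integration gives
$$h(x(t))=P(t)+\int_0^t\Big[\frac{(t-s)^{r-2}}{(r-2)!}\big(y_r(s)-y_r(0)\big)-\sum_{i=j}^{r-1}\frac{(t-s)^{i-1}}{(i-1)!}(\nabla y_i\cdot\hat e)\,\psi(s)\Big]ds. \tag{6}$$
Since $\sum_{i>j}s^{i-1}/(i-1)!\le(e^s-1)s^{j-1}/(j-1)!$, the sum in (6) is at least $\alpha_t\psi(s)(t-s)^{j-1}/(j-1)!$. By (3) and $Bt^k\le\alpha_t\tau^k$, the first term in the bracket is at most
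$$\alpha_tl_d\|x(s)-x_0\|\,\frac{(t-s)^{j-1}}{(j-1)!}.$$
The bracket is therefore at most $-\alpha_tl_ts\,(t-s)^{j-1}/(j-1)!$. Integrating proves (5). ∎

*Remark 3.* For (2) we can take $\hat e=e_j$, $\alpha=B=1$ and $\Lambda=0$. Then (5) holds on all of $[0,\tau]$, and its right side does not depend on the input. To raise $h$, the controller must first move $y_r$. The uncertainty responds to that motion through a channel that reaches $h$ sooner.

### B. Adaptive Estimation of the Uncertainty

The input is updated at times $t_i=i\Delta$, where $\Delta\le1$ is a multiple of $T$. Let $v_i$ be its value on $[t_i,t_{i+1})$ and let $h_i=h(x(t_i))$. Define
$$\kappa=\max\{l_d\Delta^{-k},\,(l_q+l_d)\Delta\},\qquad \bar\varepsilon=l_t\Delta^{j+1},\qquad \xi=(y_1,\Delta y_2,\dots,\Delta^{r-1}y_r).$$
From the last two samples we compute
$$\delta_i=\xi(t_i)-\xi(t_{i-1}),\qquad \varepsilon_i=\bar\varepsilon+l_d\Delta^j\|z(t_i)-z(t_{i-1})\|.$$

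Let $N$ be the $r\times r$ upper shift matrix, $\Phi=e^N$ and $\Gamma=\int_0^1e^{Ns}e_r\,ds$. Note that $\Phi e_1=e_1$. Every left eigenvector of $\Phi$ is a multiple of $e_r^\top$, and $e_r^\top\Gamma=1$, so $(\Phi,\Gamma)$ is controllable. Choose $F$ such that $\Phi+\Gamma F$ is nilpotent, and set
$$|\delta|_*=\max_{0\le l<r}2^l\|(\Phi+\Gamma F)^l\delta\|_\infty .$$
This polyhedral norm satisfies $|\delta|_*\ge\|\delta\|_\infty$ and $|(\Phi+\Gamma F)\delta|_*\le|\delta|_*/2$.

As with the piecewise-constant law of [1], we use the effect of the uncertainty over the last interval to predict its effect over the next. The predicted increment and its error scale are
$$\hat\delta_i(v)=\Phi\delta_i+\Gamma\Delta^r(v-v_{i-1}),\qquad E_i(v)=\varepsilon_i+\kappa\big(|\delta_i|_*+|\hat\delta_i(v)|_*\big).$$

**Lemma 2.** There are $\kappa_1>0$ and $C_1\ge1$, depending only on $r$, with the following property. If $\kappa\le\kappa_1$, then for all $d\in\mathcal D$, all input sequences and all $i\ge1$,
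$$|\delta_{i+1}-\hat\delta_i(v_i)|_*\le C_1E_i(v_i),\qquad \varepsilon_{i+1}\le\varepsilon_i+C_1\kappa E_i(v_i). \tag{7}$$
For $t\in(t_{i-1},t_i)$ and every $c\in\mathbb R$,
$$|\Delta\dot\xi(t)-ce_1|_*\le C_1\big(|\delta_i-ce_1|_*+\varepsilon_i+\kappa|\delta_i|_*\big). \tag{8}$$
If $x_0$ is a rest point, $d(0,x_0)=0$ and $v_0=0$, then
$$|\delta_1|_*+\varepsilon_1\le C_1\bar\varepsilon. \tag{9}$$

*Proof.* See Appendix. ∎

*Remark 4.* These bounds depend on the observed motion and on the chosen input. They require no prior bound on $x$, $u$ or $d$.

### C. Adaptive Robust QP Formulation

Set $K=4C_1+1$, $R=3(2K+1)C_1$ and $\kappa_0=\min\{\kappa_1,\,1/(R|e_1|_*)\}$. Our barrier function is
$$H_i=h_i-K\min_{c\ge R\varepsilon_i}|\delta_i-ce_1|_* .$$
It penalizes the distance from a steady retreat that is fast enough to outrun the estimation error. Given a nominal input $v_i^{\rm nom}$ and a rate $\beta\in(0,1]$, let $v_i$ solve
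$$\min_{(v,c)\in\mathbb R^2}\ (v-v_i^{\rm nom})^2 \tag{QP}$$
subject to
$$c\ge R\big(\varepsilon_i+C_1\kappa E_i(v)\big), \tag{10}$$
$$h_i+e_1^\top\hat\delta_i(v)-K|\hat\delta_i(v)-ce_1|_*-(K+1)C_1E_i(v)\ge(1-\beta)H_i. \tag{11}$$
The feasible set is a convex polyhedron, so this is a QP.

**Theorem 1.** Let $\kappa\le\kappa_0$ and $d\in\mathcal D$. Hold any value $v_0$ on $[0,t_1)$, and suppose that $h_0\ge0$ and $H_1\ge0$. Then, for every nominal input sequence:

1. (QP) is feasible for all $i\ge1$.
2. $h(x(t))\ge0$ for all $t\ge0$.
3. $v_i=v_i^{\rm nom}$ whenever $\beta h_i\ge C\big(\varepsilon_i+|\delta_i|_*+\Delta^r|v_i^{\rm nom}-v_{i-1}|\big)$.

*Proof.* Suppose $H_i\ge0$. Let $c_*\ge R\varepsilon_i$ attain the minimum in $H_i$, and put $D=|\delta_i-c_*e_1|_*$.

1) Take $v=v_{i-1}+\Delta^{-r}F(\delta_i-c_*e_1)$. Then
$$\hat\delta_i(v)-c_*e_1=(\Phi+\Gamma F)(\delta_i-c_*e_1),$$
which has norm at most $D/2$. Since $\kappa\le\kappa|e_1|_*\le1/R$, we get $E:=E_i(v)\le3(c_*+D)/R$.

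Take $c=c_*+RC_1\kappa E$. Then (10) holds and $|(c-c_*)e_1|_*\le C_1E$. The left side of (11) is at least
$$h_i+c_*-\tfrac{K+1}{2}D-(2K+1)C_1E\ \ge\ h_i-\tfrac{K+3}{2}D\ \ge\ H_i.$$
Hence (QP) is feasible at step $i$.

For any feasible pair, (7) and (10) give $c\ge R\varepsilon_{i+1}$. Since $h_{i+1}=h_i+e_1^\top\delta_{i+1}$, (7) and (11) then give $H_{i+1}\ge(1-\beta)H_i\ge0$. Induction proves the claim.

2) We now know that $h_i\ge H_i\ge0$ for all $i\ge1$. On $(t_{i-1},t_i)$, (8) and $R\ge4C_1$ give
$$\Delta\dot h\ge c_*-C_1(2D+2c_*/R)\ge c_*/2-2C_1D.$$
Also $KD\le h_i\le h_{i-1}+c_*+D$, so $c_*\ge4C_1D-h_{i-1}$. Therefore $\Delta\dot h\ge-h_{i-1}/2$, and $h\ge h_{i-1}/2\ge0$ on the whole interval.

3) Take $v=v_i^{\rm nom}$ and choose $c$ with equality in (10). The left side of (11) is at least $h_i-C(\varepsilon_i+|\delta_i|_*+\Delta^r|v-v_{i-1}|)$. The right side is at most $(1-\beta)h_i$. So the nominal input is feasible, and hence optimal. ∎

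### D. The Minimal Conservatism

For $k\ge1$, define
$$\chi=\begin{cases}2,&(r,j)=(3,1),\\ (3+\sqrt2)/4,&(r,j)=(4,2),\\ 1,&\text{otherwise},\end{cases}$$
and
$$\sigma=l_d^{1/k},\qquad \bar\tau=\frac\tau\sigma,\qquad m_0=\frac{\chi\,\bar\tau^{j+1}}{(j+1)!}.$$
The numbers $\bar\tau$ and $m_0$ depend only on $(r,j)$. For a nonnegative function or measure $V$ on $[0,\infty)$, put
$$Y_V(s)=(\mathcal K*V)(s)-\frac{s^{j+1}}{(j+1)!},\qquad \mathcal K(s)=\frac{s^{r-2}}{(r-2)!}-\frac{s^{j-1}}{(j-1)!}\quad(s\ge0),$$
with $\mathcal K(s)=0$ for $s<0$. Note that $\mathcal K\le0$ on $[0,\bar\tau]$. In scaled units, $V$ will be the profile of $y_r$ and $Y_V$ the worst resulting change of $h$.

**Lemma 3.** Let $k\ge1$.

1. Every locally integrable $V\ge0$ satisfies $\inf_{s\ge0}Y_V(s)\le-m_0$.
2. For every $\eta>0$ there are $c_\eta>0$ and a smooth, eventually constant $V\ge0$ with $V(0)=0$ such that $Y_V(s)\ge-m_0-\eta+c_\eta s^{r-1}$ for all $s\ge0$.

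*Proof.* See Appendix. ∎

The following theorem is our main result.

**Theorem 2.** Let Assumptions 1 and 2 hold.

1. For every $T\ge0$,
$$m(T)\ge\frac{l_t(T+\tau)^{j+1}}{(j+1)!}.$$
If $r-j\ge2$, then also $m(T)\ge\chi\,l_t\tau^{j+1}/(j+1)!$.
2. There is $\mu>0$, depending only on $r$ and $l_q$, such that for $0<T\le\mu$ and $l_d\le\mu$,
$$m(T)\le C\,l_t(T+\tau)^{j+1}.$$
This bound is achieved by (QP).
3. If $r-j\ge2$, then for fixed $l_q$ and uniformly in $l_t$,
$$\frac{m(T)}{l_t\tau^{j+1}}\longrightarrow\frac{\chi}{(j+1)!}\qquad\text{as } l_d\to0 \text{ and } T/\tau\to0.$$

*Proof.* 1) The first input depends only on $x_0$, so (I) forces $v=0$ on $[0,T)$. If $k\le0$, take $d=-l_tt\,e_j$. Then $h(x(T))=h(x_0)-l_tT^{j+1}/(j+1)!$, which gives the claim.

If $k\ge1$, take (4) with $\hat e=e_j$. Using $|y_r|\le\|x-x_0\|$ in (6) and rescaling time, we obtain
$$0\le h(x(\sigma s))\le h(x_0)+l_t\sigma^{j+1}Y_V(s),\qquad V(s)=\sigma^{k-1}|y_r(\sigma s)|/l_t .$$
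Since $V=0$ on $[0,T/\sigma]$, we have $(\mathcal K*V)(s)\le0$ at $s=(T+\tau)/\sigma$. This gives the first bound. Lemma 3.1 gives the second.

2) Let $\Delta$ be the smallest positive multiple of $T$ with $l_d\Delta^{-k}\le\kappa_0$. For small $\mu$ we have $\Delta\le C(T+\tau)$, $\Delta\le1$ and $\kappa\le\kappa_0$. Run (QP) with $v_0=0$, $v^{\rm nom}\equiv0$ and $\beta=1$.

By (9), $H_1\ge h(x_0)-C\bar\varepsilon$. Theorem 1.2 therefore gives (S) when $h(x_0)\ge C\bar\varepsilon$. If $d\equiv0$, then $\delta_i=0$ and $\varepsilon_i=\bar\varepsilon$ as long as the input has been zero. After enlarging $C$, Theorem 1.3 gives (I).

3) By part 1, only the upper bound is needed. Since $m(0)\le m(T)$, we may assume $T>0$. Fix $\eta>0$, take $V$ from Lemma 3.2, and start at a rest point with
$$h(x_0)=(m_0+2\eta)\,l_t\sigma^{j+1}.$$
The controller waits, performs an evasive maneuver, and then switches to (QP). All $o(1)$ terms below are uniform in $d$ and $l_t$.

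*Waiting.* Apply $v=0$ until the first sampling instant $t_*$ with $x(t_*)\ne x_0$, if there is one. This ensures (I). During this phase, $\|\ddot x\|\le l_t+(l_q+2)\|\dot x\|$ almost everywhere. We have $\dot x(0)=0$, and each later sampling interval of this phase is preceded by one on which $\dot x$ has mean zero. Hence $\|\dot x\|\le4l_tT$ once $4T(l_q+2)\le1$. Every interval of this phase starts at $x_0$, so
$$\|x-x_0\|\le4l_tT^2,\qquad |y_i-y_i(0)|\le4l_tT^{j+2-i}\ \ (i\le j),\qquad \|d(t_*,x_0)\|\le5l_tT. \tag{12}$$
In particular, $h\ge0$ while waiting if $T/\sigma$ is small.

*Maneuver.* Put $s=(t-t_*)/\sigma$, and apply the sampled and held values of $v=(l_t/l_d)V'(s)$. Define
$$\tilde y_i=\frac{y_i-y_i(0)}{l_t\sigma^{j+2-i}},\qquad \tilde z=\frac{l_d(z-z_0)}{l_t\sigma},\qquad \tilde d=\frac{d}{l_t\sigma},\qquad \varrho=\frac{l_d\|x-x_0\|}{l_t\sigma}.$$
With primes denoting $d/ds$, (2) and (12) give
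$$\tilde y_i'=\tilde y_{i+1}+\sigma^{i-j}\tilde d_i\ \ (i<r),\qquad \tilde y_r'=V'+o(1)+\sigma^{r-j}\tilde d_r,$$
$$\|\tilde z'\|\le\sigma(l_q\varrho+l_d\|\tilde d\|),\qquad \|\tilde d\|\le s+\varrho+o(1),\qquad \varrho\le|\tilde y_r|+\sigma\|\tilde y\|+\|\tilde z\|.$$
Recall that $\tilde d_i=0$ for $i<j$. By (12), $\tilde y$ and $\tilde z$ are $o(1)$ at $s=0$.

On any fixed bounded interval of $s$, Gronwall's inequality bounds all these variables uniformly. Consequently $\tilde z=o(1)$, $\sigma^{i-j}\tilde d_i=o(1)$ for $i>j$, $\tilde y_r=V+o(1)$, and $|\tilde d_j|\le s+V+o(1)$. Integrating the chain and using $j\le r-2$, we get
$$\tilde y_1\ge Y_V-o(1),\qquad \|\tilde y'\|\le C_V(1+s^{r-2})+o(1), \tag{13}$$
where $C_V$ denotes constants depending only on $r$ and $V$. Thus, eventually, $h\ge l_t\sigma^{j+1}c_\eta s^{r-1}\ge0$ on that interval.

*Switch.* Take $\Delta$ as in part 2, so that $\Delta/\sigma\to\kappa_0^{-1/k}$. Fix $s_1$ such that $V$ is constant on $[s_1,\infty)$. At the first sampling instant with $s\ge s_1$, restart the clock and apply Theorem 1 with $v_0=0$. Its first interval continues the maneuver, so (13) and $\tilde z=o(1)$ give
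$$\frac{H_1}{l_t\sigma^{j+1}}\ge c_\eta s_1^{r-1}-C_V(1+s_1^{r-2})-o(1).$$
Choose $s_1$ large first, and then pass to the limit. This makes $H_1>0$, and Theorem 1 gives (S). Since $\eta$ was arbitrary, part 3 follows. ∎

*Remark 5.* The floor requires both kinds of variation: it tends to zero with either $l_t$ or $l_d$. The first lower bound also survives an amplitude bound $\|d(t,x_0)\|\le b_d$ with $b_d\ge l_t(T+\tau)$, because the ramp can be stopped at time $T+\tau$.

### E. Bounded Closed Loops and General Plants

Theorems 1 and 2 concern safety alone and do not assert that the state is bounded. The next theorem shows that, with contracting internal dynamics, boundedness can be achieved at the same order. It also shows that the floor is not an artifact of property (I) or of the nonsmooth uncertainty (4).

**Theorem 3.**

1. Suppose that $n=r$, or that $q$ is $C^1$ and the symmetric part of $\partial q/\partial z$ is at most $-\lambda_0I$, with $\lambda_0>0$. Then there are $\mu,C>0$, depending only on $r,l_q,\lambda_0$, with the following property. For $0<T\le\mu$, $l_d\le\mu$ and every rest point $x_0$, some controller satisfying (I) gives
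$$|h(x(t))-h(x_0)|\le Cl_t(T+\tau)^{j+1}$$
for all $t\ge0$ and all $d\in\mathcal D$ with $d(0,x_0)=0$. If in addition $\|d(t,x_0)\|\le b_d$ for all $t$, then $\|x-x_0\|+|v|\le C(b_d+l_t/l_d)$.

2. Let $k\ge1$ and $d^0=-l_dy_re_j$. Suppose that a controller with any $T\ge0$, from some initial state, keeps $h\ge0$ and $y$ bounded for each uncertainty
$$d^0+w(t)e_j,\qquad w(t)=-l_t\min\{(t-t_*)_+,\,W\},\qquad t_*,W\ge0.$$
Then its trajectory under $d^0$ satisfies
$$\liminf_{t\to\infty}\frac1t\int_0^th(x(s))\,ds\ge l_t\,l_d^{(j+1)/k}.$$

*Proof.* 1) Set $v_0=0$ and $Z_i=(h_i-h_0,\delta_i)$. By (7), up to an error of size $CE_i(v_i)$, the vector $Z_i$ follows the linear system
$$h^+=h+e_1^\top\delta^+,\qquad \delta^+=\Phi\delta+\Gamma\Delta^r(v_i-v_{i-1}).$$
All its eigenvalues equal one. A left eigenvector $(\pi_0,\pi)$ satisfies $\pi_0e_1^\top\Phi+\pi\Phi=\pi$, and multiplying by $e_1$ gives $\pi_0=0$. The system is therefore controllable, because $(\Phi,\Gamma)$ is. Apply a stabilizing feedback $\Delta^r(v_i-v_{i-1})=\tilde FZ_i$.

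Let $M_i=\max_{1\le l\le i}\|Z_l\|$, and let $P_i$ be the supremum of $\|\Delta\dot\xi\|$ up to time $t_i$. For $l_d\le\lambda_0/2$ we have, almost everywhere,
$$\tfrac{d}{dt}\|\dot z\|\le-\tfrac{\lambda_0}{2}\|\dot z\|+(l_q+l_d)\|\dot y\|+l_t,\qquad \dot z(0)=0. \tag{14}$$
Hence $\varepsilon_l\le C(\bar\varepsilon+\kappa P_i)$ for $l\le i$; this is trivial if $n=r$. For small $\kappa$, (8) with $c=0$ then gives $P_i\le C(M_i+\bar\varepsilon)$. It follows that $E_l(v_l)\le C(\bar\varepsilon+\kappa M_i)$ for $l\le i$.

Stability and (9) now give $M_{i+1}\le C(\bar\varepsilon+\kappa M_i)$. For small $\kappa$, we conclude that $M_i+P_i\le C\bar\varepsilon$ for all $i$. Choosing $\Delta$ as in Theorem 2.2, with a smaller $\kappa_0$, proves the bound on $h$.

Next, $\|\dot y\|\le C\bar\varepsilon\Delta^{-r}\le Cl_t/l_d$, and (14) gives the same bound for $\|\dot z\|$. By (2) and the contraction hypothesis,
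$$|y_{i+1}|\le|\dot y_i|+\|d\|,\qquad |v|\le|\dot y_r|+\|d\|,\qquad \lambda_0\|z-z_0\|\le\|\dot z\|+\|d\|+l_q\|y-y(0)\|.$$
Insert $\|d\|\le b_d+l_d\|x-x_0\|$ and absorb the last term. This gives the remaining bound.

2) Put $\lambda=l_d^{-1/k}$ and $S=\sum_{i<r}\lambda^{-i}y_i$. The terms containing $y_r$ cancel in $\dot S$, leaving
$$\dot S=\lambda S-y_1+\lambda^{-j}w.$$
Since $S$ is bounded and $y_1\ge0$,
$$S(t_*)=\int_0^\infty e^{-\lambda s}\big(y_1-\lambda^{-j}w\big)(t_*+s)\,ds\ge l_t\lambda^{-j-2}(1-e^{-\lambda W}).$$
By causality, $S(t_*)$ has the same value under $d^0$. Letting $W\to\infty$ shows that $S\ge l_t\lambda^{-j-2}$ at all times under $d^0$. On that trajectory $y_1=\lambda S-\dot S$ and $S$ is bounded. Averaging proves the claim. ∎

*Remark 6.* In part 2, the controller may know $d^0$ exactly. It lacks only the assurance that no ramp will start later. With that assurance, it could rest at $h=0$.

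We finally return to a general plant with bounded state and input sets.

**Corollary 1.** Let (1) be smooth and single-input, with $f(x^*)=0$ and $h(x^*)=0$. Assume that it has relative degree $r$ and exponentially stable zero dynamics at $x^*$. Put $y_i=L_f^{i-1}h$ and $v=L_fy_r+(L_gy_r)u$.

Let $d$ satisfy Assumption 1 and take values in a subspace $\mathcal E$. For some $j\le r$, assume that $\nabla y_i\perp\mathcal E$ near $x^*$ for $i<j$, and that $\nabla y_j(x^*)\not\perp\mathcal E$.

Let $U$ be a neighborhood of $0$, and let $X$ be a sufficiently small ball centered at $x^*$. In Definition 2, take the nominal equilibria in $X$ as rest points, require also $x(t)\in X$ and $u(t)\in U$, and admit only $d$ with $\|d(t,x_0)\|\le l_d$. Then there are $\mu,C>0$, depending on the plant, $\mathcal E$, $X$ and $U$, such that
$$C^{-1}l_t(T+\tau)^{j+1}\le m(T)\le Cl_t(T+\tau)^{j+1}$$
whenever $0<T\le\mu$, $l_d\le\mu$ and $l_t\le\mu l_d$.

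*Proof.* For the lower bound, choose a unit vector $\hat e\in\mathcal E$ with $\nabla y_j\cdot\hat e\ge\alpha>0$ on $X$. Use (4) with $\psi$ replaced by $\min\{\psi,l_d\}$. For small $X$ and $\mu$, the truncation is inactive on $[0,1]\times X$.

If $k\ge1$, Lemma 1 at a fixed small multiple of $\tau$ gives $h(x_0)\ge l_t\tau^{j+1}/C$. For any $k$, we have $v=0$ on $[0,T)$. Integrating all $r$ equations as in (6) gives $h(x_0)\ge\alpha_Tl_tT^{j+1}/(j+1)!$. Together these prove the lower bound.

For the upper bound, use local normal-form coordinates $\Psi$ centered at $x^*$ [13]. After a linear change of $z$, the matrix $\partial q/\partial z(0)$ has negative definite symmetric part. Cut off the nonlinear part of $q$ outside a small ball $\mathcal B\subset\Psi(X)$, so that the hypothesis of Theorem 3.1 holds globally.

The transformed uncertainty $D\Psi\,d$ has vanishing first $j-1$ components. Since $\|d\|\le2l_d$ on $X$, it satisfies Assumption 1 on $\mathcal B$ with constants $Cl_t$ and $Cl_d$. Extend it by composing with the projection onto $\mathcal B$.

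Apply Theorem 3.1 at the rest point of level $Cl_t(T+\tau)^{j+1}$. Then $h\ge0$, and the transformed state and $v$ are bounded by $C(l_d+l_t/l_d)\le2C\mu$. For small $\mu$, the state stays in $\mathcal B$, where the plant is unmodified, and $u$ stays in $U$. ∎

## IV. EXAMPLES

Table I evaluates Theorem 2. Each floor is a lower bound for all $T$ and $l_d$. The positive floors are asymptotically exact as $l_d\to0$ and $T/\tau\to0$.

**Table I. Dead time and conservatism floor**

| $(r,j)$ | $\tau$ | Floor |
|---|---|---|
| $r-j\le1$ | $0$ | $0$ |
| $(3,1)$ | $l_d$ | $l_tl_d^2$ |
| $(4,1)$ | $(2l_d)^{1/2}$ | $l_tl_d$ |
| $(5,1)$ | $(6l_d)^{1/3}$ | $\frac12l_t(6l_d)^{2/3}$ |
| $(4,2)$ | $2l_d$ | $(1+\sqrt2/3)\,l_tl_d^3$ |
| $(5,2)$ | $(6l_d)^{1/2}$ | $\sqrt6\,l_tl_d^{3/2}$ |

Take four integrators with $j=1$, $l_t=1$, $l_d=0.01$ and $T=1$ ms. Sampling alone gives the lower bound $l_tT^2/2=5\times10^{-7}$. The dead time is about $141$ ms and forces $m(T)\ge10^{-2}$. Neither faster sampling nor a stronger actuator can bring the conservatism below this value.

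The cruise control problem of [1] has $r=j=1$, so it has no dead time. A minimum-gap constraint with an uncertain force and a first-order actuator has $(r,j)=(3,2)$, and again $\tau=0$. A second-order actuator gives $(r,j)=(4,2)$. A floor then appears if the uncertain force may depend on the actuator's rate.

## V. CONCLUSIONS

For plants in normal form with an unconstrained input, and for small $T$ and $l_d$, the least conservatism of any safe controller has order $l_t(T+\tau)^{j+1}$. A QP based on pointwise estimation attains this order. The vanishing conservatism found in [1] therefore extends exactly to relative degree differences of at most one. For larger differences, a dead time remains, and we have computed its asymptotic cost exactly.

The exact constant when $T$ is not negligible compared with $\tau$ remains open. So do the cases of large $l_d$, noisy measurements and several simultaneous constraints.

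## APPENDIX

*Proof of Lemma 2.* Let $s=t/\Delta$, with primes denoting $d/ds$. Along the solution, put
$$w=(\Delta d_1,\Delta^2d_2,\dots,\Delta^rd_r),\qquad \zeta=l_d\Delta^jz,\qquad p=\xi',\qquad G=\bar\varepsilon+\|\zeta'\|+\kappa\|p\|.$$
Then $\xi'=N\xi+\Delta^rv\,e_r+w$. The functions $w$ and $\zeta'$ are locally Lipschitz, also across update times.

Since $\|\dot y\|\le\Delta^{-r}\|p\|$, we have $l_d\Delta^{j+1}\|\dot x\|\le\kappa\|p\|+\|\zeta'\|$. Using $d_i=0$ for $i<j$, we obtain, almost everywhere,
$$\|w'\|\le\Delta^{j+1}(l_t+l_d\|\dot x\|)\le G,\qquad \|\zeta''\|\le l_d\Delta^{j+2}\big(l_t+(l_q+l_d)\|\dot x\|\big)\le\kappa G. \tag{15}$$

Let $G_i$ be the supremum of $G$ on $(i-1,i)$. On that interval $p'=Np+w'$ and $\int p=\delta_i$. The matrix $M=\int_0^1e^{Ns}ds$ is invertible, so
$$\|p(i-1+s)-e^{Ns}M^{-1}\delta_i\|\le CG_i\qquad(0<s<1). \tag{16}$$
By (15), $\bar\varepsilon+\|\zeta'\|\le\varepsilon_i+\kappa G_i$ on the same interval. Hence $G_i\le\varepsilon_i+C\kappa|\delta_i|_*+C\kappa G_i$. For small $\kappa$ this gives
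$$G_i\le C(\varepsilon_i+\kappa|\delta_i|_*). \tag{17}$$
Since $e^{Ns}M^{-1}e_1=e_1$, (16) and (17) prove (8).

Subtracting the variation-of-constants formulas for two consecutive intervals gives
$$\delta_{i+1}-\hat\delta_i(v_i)=\int_0^1e^{N(1-s)}\big(w(i+s)-w(i-1+s)\big)\,ds.$$
With $\Sigma=G_i+G_{i+1}$, (15) therefore implies
$$|\delta_{i+1}-\hat\delta_i(v_i)|_*\le C\Sigma,\qquad \varepsilon_{i+1}\le\varepsilon_i+\kappa\Sigma.$$
Combining these with (17) for $i$ and $i+1$ gives $\Sigma\le CE_i(v_i)+C\kappa\Sigma$. For small $\kappa$ we get $\Sigma\le CE_i(v_i)$, which proves (7).

Under the hypotheses of (9), $p(0)=0$ and $\zeta'(0)=0$. Then $\|p\|\le CG_1$ and $\|\zeta'\|\le\kappa G_1$ on $(0,1)$. Thus $G_1\le\bar\varepsilon+C\kappa G_1$, so $G_1\le2\bar\varepsilon$ for small $\kappa$. This proves (9). ∎

*Proof of Lemma 3.* 1) If $\chi=1$, evaluate $Y_V$ at $s=\bar\tau$. In the two remaining cases $k=1$. Then, for $\ell,W\ge0$,
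$$\int_0^We^{-u}\mathcal K(u+\ell)\,du=\frac{\ell^j}{j!}-e^{-W}\frac{(W+\ell)^j}{j!}\le\frac{\ell^j}{j!}. \tag{18}$$
Suppose that a nonzero, compactly supported measure $\nu\ge0$ satisfies $\int\mathcal K(s-s')\,d\nu(s)\le0$ for all $s'\ge0$. By Fubini's theorem,
$$\inf Y_V\le-\frac{1}{\nu(\mathbb R)}\int\frac{s^{j+1}}{(j+1)!}\,d\nu(s). \tag{19}$$

For $j=1$, take $d\nu=e^{-s}ds$ on $[0,W]$. The condition follows from (18) with $\ell=0$. As $W\to\infty$, the right side of (19) tends to $-1=-m_0$.

For $j=2$, take an atom of mass $1+\sqrt2$ at $\sqrt2$, together with the density $e^{-(s-\sqrt2)}$ on $[\sqrt2,\sqrt2+W]$. For $s'\ge\sqrt2$, the condition again follows from (18) with $\ell=0$. For $s'=\sqrt2-\ell$ with $0\le\ell\le\sqrt2$, the integral is at most
$$(1+\sqrt2)(\ell^2/2-\ell)+\ell^2/2\le0.$$
As $W\to\infty$, the mass of $\nu$ tends to $2+\sqrt2$, and the integral in (19) tends to $(2+\sqrt2)(1+\sqrt2/3)$. Their ratio is $m_0$.

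2) We first construct a nonnegative measure $V_0$ with $Y_{V_0}\ge-m_0$. There are four cases.

*Case $k\ge2$.* Take an atom of mass $\bar\tau^2/(jk)$ at $0$. With $u=s/\bar\tau$,
$$1+\frac{Y_{V_0}}{m_0}=1-u^{j+1}+(j+1)u^{j-1}\frac{u^k-1}{k}\ \ge\ 1+\frac{j-1}{2}u^{j+1}-\frac{j+1}{2}u^{j-1}\ \ge\ 0.$$
The first inequality uses $(u^k-1)/k\ge(u^2-1)/2$. The second is the weighted AM–GM inequality.

*Case $k=1$, $j=1$.* Take a unit atom at $0$ and density $1$ on $(0,\infty)$. Then $Y_{V_0}\equiv-1$.

*Case $k=1$, $j=2$.* Take an atom of mass $1+\sqrt2$ at $0$ and density $1$ on $(\sqrt2,\infty)$. With $u=s-\sqrt2$, the function $m_0+Y_{V_0}$ equals $u^2/2-u^3/6\ge0$ for $u\le0$. It vanishes for $u\ge0$.

*Case $k=1$, $j\ge3$.* Here $\bar\tau=j$. Take an atom of mass $j$ at $0$ and density $2$ on $(j,\infty)$. On $[0,j]$, the function $m_0+Y_{V_0}$ equals
$$A(s)=m_0-\frac{s^{j+1}}{(j+1)!}+j\Big(\frac{s^j}{j!}-\frac{s^{j-1}}{(j-1)!}\Big).$$
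We have $A(j)=0$ and $A'(s)=-s^{j-2}(s-j)\big(s-j(j-1)\big)/j!\le0$ on $[0,j]$. Hence $A\ge0$ there. Direct differentiation gives $A^{(j+1)}=-1$ and
$$A^{(j-l)}(j)=\frac{j^l\,l\,(j-l-1)}{(l+1)!}\ge0\qquad(0\le l\le j-1).$$
For $u=s-j\ge0$, the density adds $2\big(u^{j+1}/(j+1)!-u^j/j!\big)$. Expanding $A$ at $j$ and dropping the terms with $l\ge2$, we get
$$m_0+Y_{V_0}\ge\frac{u^{j-1}}{(j+1)!}\Big[u^2-2(j+1)u+\tfrac12j^2(j-2)(j+1)\Big].$$
The bracket is nonnegative because $2(j+1)\le j^2(j-2)$ for $j\ge3$.

It remains to add growth and to smooth. Add a constant density $\theta>0$ on $(0,\infty)$ to $V_0$, and call the result $V_1$. This adds $\theta\big(s^{r-1}/(r-1)!-s^j/j!\big)$ to $Y_{V_0}$. Since $j<r-1$, we have on all of $\mathbb R$
$$\mathcal K*V_1\ \ge\ Q,\qquad Q(s):=\frac{s_+^{j+1}}{(j+1)!}+\frac{\theta\,s_+^{r-1}}{2(r-1)!}-m_0-C\theta .$$
Let $V$ be the convolution of $V_1$ with a smooth probability density supported in $(0,\rho)$. Then $V$ is smooth, nonnegative, eventually constant and zero at $0$. Since $Q$ is nondecreasing, for $\theta,\rho\le1$ and $s\ge0$,
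$$(\mathcal K*V)(s)\ge Q(s-\rho)\ge Q(s)-C\rho(1+s^{r-1}).$$
Choosing first $\theta$ and then $\rho$ small proves the claim. ∎

## REFERENCES

[1] P. Zhao, Y. Mao, C. Tao, N. Hovakimyan, and X. Wang, "Adaptive robust quadratic programs using control Lyapunov and barrier functions," arXiv:2010.04699, 2020.

[2] A. D. Ames, X. Xu, J. W. Grizzle, and P. Tabuada, "Control barrier function based quadratic programs for safety critical systems," *IEEE Trans. Autom. Control*, vol. 62, no. 8, 2017.

[3] W. Xiao and C. Belta, "High-order control barrier functions," *IEEE Trans. Autom. Control*, vol. 67, no. 7, 2022.

[4] Y. Wang and X. Xu, "Disturbance observer-based robust control barrier functions," arXiv:2203.12855, 2022.

[5] E. Das and J. W. Burdick, "Robust control barrier functions using uncertainty estimation with application to mobile robots," arXiv:2401.01881, 2024.

[6] P. S. Oruganti, P. Naghizadeh, and Q. Ahmed, "Robust control barrier functions for sampled-data systems," arXiv:2309.08050, 2023.

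[7] M. H. Cohen, P. Ong, and A. D. Ames, "Input-to-state safe backstepping: Robust safety-critical control with unmatched uncertainties," arXiv:2602.03691, 2026.

[8] S. Sastry, J. Hauser, and P. Kokotović, "Zero dynamics of regularly perturbed systems may be singularly perturbed," *Systems & Control Letters*, vol. 13, 1989.

[9] M. M. Seron, J. H. Braslavsky, and G. C. Goodwin, *Fundamental Limitations in Filtering and Control*. Springer, 1997.

[10] A. Levant, "Sliding order and sliding accuracy in sliding mode control," *Int. J. Control*, vol. 58, no. 6, 1993.

[11] M. Zapf, B. Andritsch, L. Fridman, and M. Horn, "Implicit discretization of PID-like sliding-mode control with third-order output accuracy," arXiv:2611.17863, 2026.

[12] L.-L. Xie and L. Guo, "How much uncertainty can be dealt with by feedback?" *IEEE Trans. Autom. Control*, vol. 45, no. 12, 2000.

[13] A. Isidori, *Nonlinear Control Systems*, 3rd ed. Springer, 1995.
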